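# A Short Proof of Consensus over Networks with Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We give a short proof of the theorem of Touri and Nedić on averaging over a time-varying network with noisy links. The weight matrices are doubly stochastic, with positive diagonals and with positive entries bounded away from zero, and the network is strongly connected over consecutive time blocks of fixed length. The stepsizes lie in $(0,1]$ and are non-increasing, square summable and not summable. The initial values have finite variance, and the noise has bounded variance and zero mean given the initial values and the past. Under these conditions, the agents converge in expectation and almost surely to a common random value, with an explicit mean and variance. The proof rests on one quadratic identity, applied directly to the noisy iterates. It uses no matrix products and no contraction or eigenvalue estimates, and its only outside ingredient is Doob's martingale convergence theorem.*

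**Keywords:** Consensus, time-varying network, link noise, martingale.

## 1 Introduction

In distributed averaging, each agent in a network repeatedly moves its value toward the values reported by its neighbors. When the reports are corrupted by noise, the agents can damp the noise by taking smaller and smaller steps. Small steps also weaken the coupling between the agents, and the network may be disconnected at every single instant. The question is whether the agents still come to agree.

Touri and Nedić [14] showed that they do, almost surely, for doubly stochastic weights under the connectivity, stepsize and noise conditions recalled in Section 2. Their proof starts from a contraction estimate for the product of the update matrices over a block of $B$ steps. For that estimate they refer to the argument of [11], which sorts the agent values and follows the cuts between them. They then propagate the noise through the products, apply the Robbins–Siegmund theorem [12] along the block endpoints, and repeat the argument for each shift of the blocks.

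In this paper, we prove the same theorem without these steps. We work with the quantity
$$\sum_{i,j} a_{ij}(k)\,\big(x_i(k+1)-x_j(k)\big)^2,$$
which compares the *new* value of each agent with the *old* values it was computed from. Expanding the square shows that this quantity telescopes up to a noise term, and is therefore summable. The triangle inequality shows that any sequence for which it is summable comes arbitrarily close to agreement. Since the disagreement has a limit, that limit is zero.

The proofs for switching networks that we know of go through products of the update matrices. Li and Zhang [10] obtained mean square and almost sure consensus for balanced, jointly connected graphs. Li and Wang [9], who extend this to random graphs, expand a block product in the stepsize, bound the remainder, and use the second eigenvalue of a sum of Laplacians. Chen et al. [3] derive mean square rates from a contraction estimate. Huang [6] reduces mean square consensus to the ergodicity of backward products. These works treat settings, or give rates, that we do not address. Also related are [7, 8], on noisy links in fixed and randomly failing networks, and [2], which simplifies the convergence proof for doubly stochastic products without noise.

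Several of our ingredients are known. Without noise, our identity is a form of the variance decrease formula for doubly stochastic matrices [11]. Linking values at consecutive times is natural in the Markov chain view of consensus [1], and bounding differences along paths is the usual route to Poincaré inequalities [4]. Adding the accumulated decrease back to a Lyapunov function is the device behind [12]. The treatment of the network average, and the final step from a zero lower limit to a zero limit, follow [14]. What we have not seen elsewhere is the use of the displayed quantity on the noisy iterates themselves. This is what removes the need to estimate how the iterates, or the noise, evolve within a block.

Section 2 gives the model and two elementary lemmas. Section 3 proves convergence in expectation and almost surely, and Section 4 concludes.

**Notation and Basic Notions.** Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $e$ is the all-ones vector. For $z\in\mathbb{R}^m$, the average and the disagreement of $z$ are
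$$\bar z=\frac1m\sum_{i=1}^m z_i,\qquad \mathcal V(z)=\|z-\bar z e\|^2=\|z\|^2-m\bar z^2. \tag{1}$$
A square matrix is *doubly stochastic* if it is nonnegative and all its rows and columns sum to 1. Such a matrix preserves the average of a vector.

## 2 Distributed Model

We first recall the model of [14], and then prove the two deterministic facts that we need.

### 2.1 Problem Formulation

There are $m$ agents, and agent $i$ holds a value $x_i(k)\in\mathbb{R}$ at time $k=0,1,\dots$. From each agent $j$ in its current neighbor set $N_i(k)$, it receives $x_j(k)+\zeta_{ij}(k)$, where $\zeta_{ij}(k)$ is the link noise. It then sets
$$x_i(k+1)=x_i(k)+\alpha_k\sum_{j\in N_i(k)}w_{ij}(k)\big(x_j(k)+\zeta_{ij}(k)-x_i(k)\big).$$
The neighbor sets, the stepsizes $\alpha_k$ and the weights are deterministic. The weights $w_{ij}(k)$, $j\in N_i(k)$, are positive and have sum less than 1. We complete them to a matrix $W(k)$ by putting
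$$w_{ii}(k)=1-\sum_{j\in N_i(k)}w_{ij}(k)>0$$
and setting the remaining entries to zero. In vector form, the algorithm reads
$$x(k+1)=A(k)x(k)+\alpha_k\xi(k), \tag{2}$$
where
$$A(k)=(1-\alpha_k)I+\alpha_kW(k),\qquad \xi_i(k)=\sum_{j\in N_i(k)}w_{ij}(k)\zeta_{ij}(k).$$
We call $(j,i)$ an *edge at time $k$* if $w_{ij}(k)>0$. In particular, $(i,i)$ is an edge at all times. The next three assumptions are those of [14].

**Assumption 1.** *Each $W(k)$ is doubly stochastic, and its positive entries are at least $\eta$, where $\eta>0$ does not depend on $k$.*

**Assumption 2.** *For some integer $B\ge1$ and every $n\ge0$, the edges occurring at the times in the block $T_n=\{nB,\dots,(n+1)B-1\}$ form a strongly connected graph on the $m$ agents.*

**Assumption 3.** *The stepsizes satisfy $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$ and $\sum_k\alpha_k=\infty$.*

Under these assumptions, $A(k)$ is doubly stochastic, and its entries satisfy
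$$a_{ij}(k)\ge\eta\alpha_k\quad\text{for every edge $(j,i)$ at time $k$.} \tag{3}$$

### 2.2 Preliminary Results

For a sequence $\{z(k)\}$ in $\mathbb{R}^m$, define
$$D_k(z)=\sum_{i,j=1}^m a_{ij}(k)\big(z_i(k+1)-z_j(k)\big)^2\ \ge 0.$$
In the two lemmas below, the sequence is arbitrary and need not obey any recursion.

**Lemma 1.** *Under Assumption 1, for every $k$,*
$$\|z(k+1)\|^2-\|z(k)\|^2+D_k(z)=2\big(z(k+1)-A(k)z(k)\big)^Tz(k+1).$$

*Proof.* The rows and columns of $A(k)$ sum to 1, so expanding the squares gives
$$D_k(z)=\|z(k+1)\|^2+\|z(k)\|^2-2z(k+1)^TA(k)z(k).$$
Add $\|z(k+1)\|^2-\|z(k)\|^2$ to both sides. **Q.E.D.**

**Lemma 2.** *Under Assumptions 1–3, if $\sum_kD_k(z)<\infty$, then $\liminf_{k\to\infty}\mathcal V(z(k))=0$.*

*Proof.* Let $\delta_n$ be the maximum of $|z_i(k+1)-z_j(k)|$ over all $k\in T_n$ and all edges $(j,i)$ at time $k$. By (3) and the monotonicity of the stepsizes,
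$$\eta\sum_{n\ge0}\alpha_{(n+1)B}\,\delta_n^2\le\sum_{k\ge0}D_k(z)<\infty,\qquad B\sum_{n\ge0}\alpha_{(n+1)B}\ge\sum_{k\ge B}\alpha_k=\infty.$$
Hence $\liminf_n\delta_n=0$.

Let $(j,i)$ be an edge at a time $k\in T_n$. Since $(j,j)$ and $(i,i)$ are always edges, consecutive terms of the list
$$z_j(nB),\ \dots,\ z_j(k),\ z_i(k+1),\ z_i(k),\ \dots,\ z_i(nB)$$
differ by at most $\delta_n$. Thus $|z_i(nB)-z_j(nB)|\le2B\delta_n$. By Assumption 2, any two agents are joined by a path of fewer than $m$ such edges, so any two entries of $z(nB)$ differ by at most $2mB\delta_n$. Therefore $\mathcal V(z(nB))\le m(2mB\delta_n)^2$, and the claim follows. **Q.E.D.**

### 2.3 Link Noise

Let $F_k$ be the $\sigma$-algebra generated by $x(0)$ and the link noise at times before $k$.

**Assumption 4.** *We have $E[\|x(0)\|^2]<\infty$, and there is a constant $\sigma\ge 0$ such that for all $i$, $k$ and $j\in N_i(k)$,*
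$$E[\zeta_{ij}(k)\mid F_k]=0,\qquad E[\zeta_{ij}^2(k)]\le\sigma^2.$$

This covers the case analyzed in [14], in which the noise has zero mean and is independent across time and of $x(0)$. Different links may be arbitrarily dependent at any one time. We comment on the wording of the assumption in [14] at the end of Section 3.

By (2), each $x(k)$ is square integrable and $F_k$-measurable. Moreover, $E[\xi(k)\mid F_k]=0$, and the triangle inequality in $L^2$, with Assumption 1, gives
$$E[\xi_i^2(k)]\le\sigma^2(1-w_{ii}(k))^2\le\sigma^2(1-\eta)^2. \tag{4}$$

## 3 Convergence Results

Lemma 3, Lemma 4 and Proposition 2 below give, in this order, Lemma 4, Lemma 5 and Proposition 2 of [14].

### 3.1 Convergence in Expectation

This part does not need square summable stepsizes.

**Lemma 3.** *Under Assumptions 1–4, the iterates of (2) satisfy $\lim_{k\to\infty}E[x_i(k)]=E[\bar x(0)]$ for all $i$.*

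*Proof.* The vectors $z(k)=E[x(k)]$ obey $z(k+1)=A(k)z(k)$, so $\bar z(k)=\bar z(0)$. By Lemma 1 and (1),
$$D_k(z)=\mathcal V(z(k))-\mathcal V(z(k+1)).$$
Thus $\mathcal V(z(k))$ is non-increasing and $\sum_kD_k(z)<\infty$. By Lemma 2, $\mathcal V(z(k))\to0$, that is, $z(k)\to\bar z(0)e$. **Q.E.D.**

### 3.2 Almost Sure Convergence

With noise, the same argument works once monotonicity is replaced by Doob's convergence theorem ([5], Theorems 4.2.11 and 4.4.6).

**Theorem 1.** *(a) A nonnegative submartingale with bounded expectations converges almost surely to a finite limit. (b) A martingale with bounded second moments converges almost surely and in mean square.*

We begin by identifying the consensus value.

**Lemma 4.** *Suppose that Assumptions 1–4 hold and $\sum_k\alpha_k^2<\infty$. Then $\bar x(k)$ converges almost surely to a random variable $\gamma$ with*
$$E[\gamma]=\frac1m\sum_{i=1}^mE[x_i(0)]$$
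*and*
$$\begin{aligned}\operatorname{Var}(\gamma)&=\operatorname{Var}(\bar x(0))+\sum_{k=0}^\infty\alpha_k^2E[\bar\xi^2(k)]\\&\le\max_i\operatorname{Var}(x_i(0))+\sigma^2(1-\eta)^2\sum_{k=0}^\infty\alpha_k^2.\end{aligned}$$

*Proof.* Averaging (2) gives $\bar x(k+1)=\bar x(k)+\alpha_k\bar\xi(k)$, so $\bar x(k)$ is a martingale. Its mean is constant, and by the orthogonality of martingale increments,
$$\operatorname{Var}(\bar x(k))=\operatorname{Var}(\bar x(0))+\sum_{t<k}\alpha_t^2E[\bar\xi^2(t)].$$
By the convexity of the square and (4), we have $\operatorname{Var}(\bar x(0))\le\max_i\operatorname{Var}(x_i(0))$ and $E[\bar\xi^2(t)]\le\sigma^2(1-\eta)^2$. Hence Theorem 1(b) applies, and mean square convergence carries the mean and the variance to the limit. **Q.E.D.**

We can now prove the main result.

**Proposition 2.** *Suppose that Assumptions 1–4 hold and $\sum_k\alpha_k^2<\infty$. Then, with $\gamma$ as in Lemma 4, the iterates of (2) almost surely satisfy*
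$$\lim_{k\to\infty}x_i(k)=\gamma\quad\text{for all }i.$$

*Proof.* The random variable
$$v_k=\|x(k)\|^2+\sum_{t<k}D_t(x)$$
is nonnegative, integrable and $F_k$-measurable. By Lemma 1 and (2),
$$v_{k+1}-v_k=2\alpha_k\xi(k)^TA(k)x(k)+2\alpha_k^2\|\xi(k)\|^2.$$
The first term on the right has zero mean given $F_k$. The second is nonnegative, and its expectations are summable by (4). So $v_k$ is a submartingale with bounded expectations, and by Theorem 1(a) it converges almost surely to a finite limit.

Fix a sample path on which $v_k$ converges and $\bar x(k)\to\gamma$. The sums $\sum_{t<k}D_t(x)$ are non-decreasing and at most $v_k$, so they converge. Hence $\|x(k)\|^2$ converges, and so does
$$\mathcal V(x(k))=\|x(k)\|^2-m\bar x^2(k).$$
By Lemma 2, this last limit is 0. Thus $x(k)-\bar x(k)e\to0$, and $x(k)\to\gamma e$. **Q.E.D.**

The proof is complete. The two remarks below are not used in it. They address two ways in which the noise assumption of [14] could be read more broadly than Assumption 4. Both use the example with $m=2$, all $w_{ij}(k)=\eta=\frac12$, and $\zeta_{12}(k)=\zeta_{21}(k)=s_k$, for which
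$$\bar x(k)=\bar x(0)+\frac12\sum_{t<k}\alpha_ts_t.$$

*Remark 1 (dependence on the initial values).* The independence of $x(0)$ from the noise is used in the proofs of [14], but is not listed among the assumptions there. Suppose the noise has zero mean and bounded variance and is independent across time, while the square integrable vector $x(0)$ depends on it arbitrarily. The proof of Lemma 3 is unchanged. By linearity, $x(k)$ is the sum of the noise-free trajectory started at $x(0)$ and the noisy trajectory started at 0. The first tends to $\bar x(0)e$ on every sample path, by Lemma 3 with deterministic data. Proposition 2 applies to the second. So almost sure consensus and the formula for $E[\gamma]$ remain valid.

The variance bound, however, can then fail. If the $s_k$ are independent uniform signs, $\sigma=1$ and $x(0)=s_0e$, then $\operatorname{Var}(\gamma)=1+\alpha_0+\frac14\sum_k\alpha_k^2$, which exceeds the bound by $\alpha_0$.

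*Remark 2 (uncorrelated noise).* Assumption 4(c) of [14] asks for independence across time, but displays only a zero correlation condition, and a footnote suggests that this is enough. It is enough for Lemma 3, whose proof uses only that the noise has zero mean. It is not enough for almost sure convergence.

Indeed, Tandori [13] proved that if $\alpha_k>0$ is non-increasing and $\sum_{k\ge1}\alpha_k^2\log^2k=\infty$, then there is an orthonormal system $\{\phi_k\}$ on $[0,1]$ for which $\sum_k\alpha_k\phi_k$ diverges almost everywhere. This applies to $\alpha_k=1/(\sqrt{k+3}\,\log(k+3))$, which satisfies all our stepsize conditions. Take $x(0)=0$ and $s_k=\varepsilon\phi_k(U)$, where $U$ is uniform on $[0,1]$ and $\varepsilon$ is an independent uniform sign. The $s_k$ are uncorrelated, with zero mean and unit variance, yet $\bar x(k)$ diverges almost surely.

## 4 Conclusion

We have reproved the theorem of Touri and Nedić, including convergence in expectation and the statistics of the limit, from a quadratic identity, the triangle inequality and martingale convergence. The argument follows the noisy iterates one step at a time, and connectivity enters only through a lemma about arbitrary sequences of vectors. Unlike a contraction estimate, the argument as given yields no convergence rate. It also relies on double stochasticity, and it would be interesting to find an equally short proof for weights that are only row stochastic.
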